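# $\mathcal H$-matrix approximability of LU factors of FEM matrices for the time-harmonic Maxwell equations: the role of the clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the LU factors of the lowest order edge element matrix can be compressed whenever its inverse can. The answer depends on how the cluster tree treats the edges next to its cutting planes. Consider quasi-uniform meshes with $N$ unknowns, a fixed frequency, and a coercive (for example, conducting) problem. If each edge is clustered by one of its interior points, block rank $O(\ln^2(N/\mathrm{tol}))$ gives factors of accuracy $\mathrm{tol}$. If endpoints are allowed, rank $N^{1/3}$ can be necessary even for a uniform preconditioner, and this order is sharp. For lossless media, the lower bound persists for factorizations of a small fixed accuracy, and the polylogarithmic bound holds with one more logarithm away from resonances of the leading submatrices.

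## 1 Introduction

Hierarchical matrices [11] represent the interaction of well separated groups of unknowns by blocks of low rank. For finite element matrices, their use rests on approximation results for the inverse, which go back to [2] for scalar elliptic problems. Faustmann, Melenk, and Parvizi [7] proved such a result for the edge element discretization of the time-harmonic Maxwell equations. Under an assumption on the mesh, their error decays like $\exp(-br^{1/4}/\ln r)$ in the block rank $r$, for every cluster tree. Ma [13] improved the underlying local approximation rate to $\exp(-br^{1/3})$ and admitted rough coefficients.

In practice, one computes an $\mathcal H$-LU factorization rather than an inverse. In the scalar theory, the two questions have the same answer [1, 10]. In particular, [8, Sec. 6] obtains the rate $\exp(-br^{1/4})$ for the factors in three dimensions, with hardly any assumption on the ordering. Hierarchical preconditioners for edge elements are studied in [3, 12, 15], and it is remarked in [15] that the result of [7] can be used to prove the existence of $\mathcal H$-LU factors.

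We show that, for edge elements, the two questions have different answers. On a uniform mesh of the cube, we give a bisection tree on which every sufficiently accurate $\mathcal H$-LU factorization needs block rank of order $N^{1/3}$, although [7] applies to the inverse. We also show that a simple rule, satisfied by clustering according to edge midpoints, restores polylogarithmic ranks on all quasi-uniform meshes. For coercive problems the resulting bound is $O(\ln^2(N/\mathrm{tol}))$, which has a smaller exponent than the bounds just quoted. We know of no earlier lower bound of this kind, and of no fully discrete upper bound for these factors.

The mechanism is specific to Maxwell's equations. A Schur complement involves a problem in which the edges not yet eliminated are perfect conductors. If they form wires parallel to a conducting surface, each wire carries a mode that does not decay on the scale of the mesh. The same effect is exploited in wire lenses [4]. If instead every such edge is joined to the bulk conductor by a short conducting path, then local scalar potentials exist, and we use them to build a cut-off that is stable in $\mathbf H(\operatorname{curl})$. To derive decay from the cut-off, we use Widman's hole filling [17] and a Gram determinant argument of the kind used by Colding and Minicozzi [6]. The passage from Schur complements to triangular factors follows [1, 8].

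Section 2 states the results. Section 3 constructs the potentials and the cut-off, and Section 4 applies them to discrete harmonic fields. The theorems are proved in Section 5.

Concerning notation: $\|\cdot\|_D$ and $\|\cdot\|_{c,D}$ are the norms of $L^2(D)$ and $\mathbf H(\operatorname{curl},D)$, and $D=\Omega$ is omitted. Functions are extended by zero outside $\Omega$. A *box* $B_t$ is a closed axis-parallel cube of side $t$, and boxes in one statement are concentric. We write $K(x,H)$ for an open ball and $\lambda K$ for its dilate. The constants in $\lesssim$, $\simeq$, and $O(\cdot)$ depend only on $\Omega$, $\kappa$, the coefficient bounds, the quasi-uniformity of the mesh, and the parameters $\eta$, $C_Q$ below.

## 2 Main results

### 2.1 Model problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. Let $\mu$, $\varepsilon$ be measurable functions bounded above and below by positive constants, and fix $\kappa\in\mathbb C\setminus\{0\}$. On $\mathbf H_0(\operatorname{curl},\Omega)$ we consider
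$$a(E,V)=\langle\mu^{-1}\nabla\times E,\nabla\times V\rangle-\kappa\langle\varepsilon E,V\rangle .$$
In the *coercive case* $\kappa\notin[0,\infty)$ we have $|a(E,E)|\gtrsim\|E\|_c^2$. This includes the model of [7] with positive conductivity. We call $\kappa>0$ the *lossless case*.

### 2.2 Discretization by edge elements

Let $\mathcal T_h$ be a regular quasi-uniform mesh of closed tetrahedra with maximal diameter $h$. Edges are relatively open segments. Let $\mathcal I$ be the set of edges in $\Omega$, and assume $N=|\mathcal I|\ge3$, so that $N\simeq h^{-3}$. We identify a lowest order Nédélec field $E=\sum_{e\in\mathcal I}E(e)\Psi_e$ with its vector of line integrals $E(e)$. On each element,
$$\|E\|_T^2\simeq h\sum_{e\subset T}|E(e)|^2,\qquad\|\nabla\times E\|_T\lesssim h^{-1}\|E\|_T.\tag{2.1}$$
Hence $h^{1/2}\|E\|_2\lesssim\|E\|_c\lesssim h^{-1/2}\|E\|_2$. The stiffness matrix is defined by $V^H\mathbf AE=a(E,V)$ and satisfies $\mathbf A^T=\mathbf A$. We also use the norm
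$$\|\mathbf M\|_*=\sup_{E,V\ne0}\frac{|V^H\mathbf ME|}{\|E\|_c\|V\|_c}.$$

If all leading principal submatrices $\mathbf A_j$ are invertible, then $\mathbf A=\mathbf L\mathbf L^T$ with a complex lower triangular $\mathbf L$, and we set
$$\Theta=1+\max_j\|\mathbf A_j^{-1}\|_2 .$$
In the coercive case this always applies, and $\Theta\lesssim h^{-1}$.

### 2.3 Hierarchical matrices

A *cluster tree* is a binary tree with root $\mathcal I$ in which the sons of a cluster partition it. Empty clusters are allowed. The edges are numbered so that every cluster is an interval.

**Definition 2.1.** A cluster tree is *geometric* if each cluster $\tau$ has a closed axis-parallel cuboid $Q_\tau$, its *cell*, with the following properties.

1. $\overline\Omega\subset Q_{\mathcal I}$, and the cells of the sons of $\tau$ arise by cutting $Q_\tau$ with a plane.
2. On level $\lambda$, all side lengths lie in $[C_Q^{-1}2^{-\lambda/3},C_Q2^{-\lambda/3}]$.
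3. $\operatorname{dist}(e,Q_\tau)\le h$ for all $e\in\tau$.

It is *faithful* if, in addition, every open edge $e\in\tau$ meets $Q_\tau$.

Bisection according to reference points $\xi_e\in\operatorname{supp}\Psi_e$ gives a geometric tree. If $\xi_e\in e$, the tree is faithful, however ties are broken.

As in [7], a *bounding box* of $\tau$ contains $\operatorname{supp}\Psi_e$ for all $e\in\tau$. Given $\eta>0$, a pair of clusters is *admissible* if it has bounding boxes $B$, $B'$ with
$$\min\{\operatorname{diam}B,\operatorname{diam}B'\}\le\eta\operatorname{dist}(B,B').$$
Starting from $\mathcal I\times\mathcal I$, blocks are replaced by the products of the sons until they are admissible or involve a leaf. An *$\mathcal H$-matrix of block rank $r$* has rank at most $r$ on each admissible block of the resulting partition.

### 2.4 Main results

**Theorem 2.2.** *Let $\kappa\notin[0,\infty)$, let the tree be geometric, and let $0<\mathrm{tol}<1$. There is a lower triangular $\mathcal H$-matrix $\mathbf L_{\mathcal H}$ with*
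$$\|\mathbf L-\mathbf L_{\mathcal H}\|_2+\|\mathbf A-\mathbf L_{\mathcal H}\mathbf L_{\mathcal H}^T\|_*\le\mathrm{tol}\tag{2.2}$$
*and block rank $r\lesssim N^{1/3}+\ln^2(N/\mathrm{tol})$. If the tree is faithful, one can take*
$$r\lesssim\ln^2(N/\mathrm{tol}).$$

**Theorem 2.3.** *Let $\kappa>0$, let the tree be faithful, and let all $\mathbf A_j$ be invertible. Then, for $0<\mathrm{tol}<1$, (2.2) can be achieved with $r\lesssim\ln N\,\ln^2(N\Theta/\mathrm{tol})$.*

The real symmetric pencils $\kappa\mapsto\mathbf A_j$ have at most $N^2$ eigenvalues in total. Hence $\Theta\lesssim N^4$ for all $\kappa>0$ outside a set of measure at most $2/N$.

The next theorem shows that faithfulness cannot be weakened to $\overline e\cap Q_\tau\neq\emptyset$.

**Theorem 2.4.** *Let $\Omega=(0,1)^3$ carry the Kuhn triangulation of the uniform grid of width $1/n$, where $n\ge4$ is a power of two. There is a geometric tree with $C_Q=2$ and $\overline e\cap Q_\tau\ne\emptyset$ for all $e\in\tau$ that has the following property. Let $\mathbf M=\mathbf L_{\mathcal H}\mathbf U_{\mathcal H}$ with invertible lower and upper triangular $\mathcal H$-matrices of block rank $r\ge1$.*

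*(i) If $\|\mathbf M\|_*\le\beta$ and $|V^H\mathbf MV|\ge\alpha\|V\|_c^2$ for all $V$, where $\alpha>0$, then $r\gtrsim(\alpha/\beta)^2N^{1/3}$. If $\mathbf M$ is also Hermitian positive definite, then $r\gtrsim(\alpha/\beta)N^{1/3}$.*

*(ii) For every $\kappa\ne0$ there is $\mathrm{tol}_0>0$, independent of $n$, such that $\|\mathbf A-\mathbf M\|_*\le\mathrm{tol}_0$ implies $r\gtrsim N^{1/3}$.*

**Remark 2.5.** For $\kappa<0$, part (i) shows that every $\mathcal H$-Cholesky preconditioner on this tree leaves a spectral condition number $\gtrsim N^{1/3}/r$. By Theorem 2.2, midpoint clustering on the same mesh admits condition number $2$ with $r\lesssim\ln^2N$. The theorems concern the existence of factors, not the errors of a particular algorithm. We do not claim that the powers of the logarithms are optimal.

## 3 Local potentials and a stable cut-off

Fix $\rho\subset\mathcal I$ and let $\mathbf X_\rho=\operatorname{span}\{\Psi_e:e\in\rho\}$. All edges outside $\rho$, including the boundary edges, are called *frozen*, and so are their endpoints. Let $S_\rho$ be the space of continuous piecewise linear functions that vanish at the frozen vertices. Then $\nabla S_\rho\subset\mathbf X_\rho$.

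Let $0\le\chi\le1$ be a function with Lipschitz constant $l_T$ on the element $T$. We define $\chi*p$ by multiplying the nodal values of $p$ by $\chi$, and $\chi*E$ by multiplying $E(e)$ by the value of $\chi$ at the midpoint of $e$. These operations preserve $S_\rho$ and $\mathbf X_\rho$. Comparing $\chi$ with a constant on $T$ and scaling gives
$$\begin{gathered}\|\chi*E\|_T\lesssim\|E\|_T,\qquad\|\nabla\times(\chi*E)\|_T\lesssim\|\nabla\times E\|_T+l_T\|E\|_T,\\ \|\nabla(\chi*p)\|_T\lesssim\|\nabla p\|_T+l_T\|p\|_T.\end{gathered}\tag{3.1}$$

**Definition 3.1.** A ball $K$ of radius $H$ is *$C_0$-tame* if there are a subspace of $\mathbf X_\rho$ of codimension at most $C_0$ and a linear map $E\mapsto p\in S_\rho$ on it such that
$$\|E-\nabla p\|_K\le C_0H\|\nabla\times E\|_{4K}.$$

**Lemma 3.2 (local potentials).** *There is $C_0\lesssim1$ such that $K=K(x_0,H)$ is $C_0$-tame if $H\le6h$, and also in the following situation. There are a unit vector $\nu$, an open interval $J_0$, and $b\in[-\infty,\infty]$ such that, with $t(x)=\nu\cdot(x-x_0)$:*

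*(a) $\Omega\cap4K=\{t\in J_0\}\cap4K$;*

*(b) each $e\in\mathcal I$ with $e\subset4K$ contains a point with $t\le b$ if $e\in\rho$, and a point with $t\ge b$ if $e\notin\rho$.*

*Proof.* If $H\lesssim h$, we require $E=0$ on $K$ and take $p=0$. We may therefore assume that $H/h$ exceeds a large constant.

**Step 1: a continuous potential.** Let $Z$ be the cylinder with center $x_0$, axis $\nu$, radius $2H$, and height $4H$, so that $2K\subset Z\subset3K$. By (a) and (b), each $E\in\mathbf X_\rho$ vanishes in $Z$ outside the slab $\{t\in J\}$, where
$$J=(t_-,t_+):=J_0\cap(-\infty,b+h)\cap(-2H,2H).$$
Under at most one linear condition on $E$, we construct $\phi\in H^1(Z)$, linear in $E$ and zero outside the slab, with
$$\|E-\nabla\phi\|_Z\lesssim H\|\nabla\times E\|_Z.\tag{3.2}$$

If $J$ is empty, take $\phi=0$. If $J=(-2H,2H)$, let $\nabla\phi$ be the $L^2(Z)$-projection of $E$ onto gradients, with $\phi$ of mean zero. Then (3.2) is the scaled Friedrichs inequality [14, Cor. 3.51].

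In the remaining cases we may assume $t_->-2H$, since this step is symmetric in $\pm t$. Use coordinates $(y,t)$, write $E=(E',E_\nu)$, and set $\phi_0=\int_{-2H}^tE_\nu\,dt'$. As $E$ vanishes near the bottom of $Z$, mollification justifies the identity
$$\nabla_y\phi_0-E'=\int_{-2H}^t(\nabla_yE_\nu-\partial_tE')\,dt'.$$
The integrand is bounded by $|\nabla\times E|$, so $\phi_0$ satisfies (3.2). If $t_+=2H$, take $\phi=\phi_0$.

Otherwise $\phi_0=u(y)$ for $t\ge t_+$, and $\|\nabla u\|^2\le|J|\,\|\nabla\times E\|_Z^2$ on the base disk. We require $u$ to have mean zero. Let $\vartheta(t)$ be $0$ below $J$, $1$ above $J$, and linear in between, and put $\phi=\phi_0-\vartheta u$. Both $E$ and $\phi$ vanish outside the slab. Inside it, the Poincaré inequality on the disk gives
$$\|\nabla(\vartheta u)\|^2\le|J|^{-1}\|u\|^2+|J|\,\|\nabla u\|^2\lesssim H^2\|\nabla\times E\|_Z^2 .$$
Thus (3.2) holds, however thin the slab is.

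**Step 2: discretization.** We average line integrals, as is done for smoothed projections [5]. All vertices in this step and the next lie within $O(h)$ of $K$.

The hat function $\lambda_v$ has Lipschitz constant $O(1/h)$ on $\overline\Omega$. Hence it is positive on $K_v\cap\overline\Omega$, where $K_v=K(v,c_0h)$ with a fixed $c_0\le1$. Put $q_v=\sum_wE([v,w])\lambda_w$, the sum running over the neighbors of $v$. On every element containing $v$,
$$E-\nabla q_v=\tfrac12(\nabla\times E)\times(x-v).$$
Every boundary face meeting $K_v$ contains $v$, and $q_v$ vanishes on it. So the zero extension of $q_v$ is in $H^1(K_v)$.

Let $\tilde p(v)$ be the mean of $\phi-q_v$ over $K_v$, and set $G=|E-\nabla\phi|+h|\nabla\times E|$. For $T\ni v$ we have $|T\cap K_v|\simeq h^3$. The Poincaré inequalities on $K_v$ and on $T$ therefore give
$$\|\phi-q_v-\tilde p(v)\|_{K_v\cup T}\lesssim h\|G\|_{K(v,h)}.\tag{3.3}$$
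For an edge $[v,w]$ of $T$, this bounds the affine function $q_v+\tilde p(v)-q_w-\tilde p(w)$ on $T$. Evaluating that function at $w$ yields
$$|E([v,w])+\tilde p(v)-\tilde p(w)|\lesssim h^{-1/2}\|G\|_{K(v,2h)}.\tag{3.4}$$

**Step 3: frozen vertices.** We claim that each frozen vertex $v$ is joined by $O(1)$ frozen edges to a vertex $w$ with $w\in\partial\Omega$ or $t(w)>b+2h$.

If $v\notin\partial\Omega$, then by (b) a frozen edge at $v$ has an endpoint with $t\ge b$. Let $v'$ be any interior vertex with $t(v')\ge b$. Since $K_{v'}$ lies in the patch of $v'$, there is an edge leaving $v'$ along which $t$ increases by at least $c_0h$. This open edge lies in $\{t>b\}$ and is frozen by (b). Repeating this step proves the claim.

At $w$, both $\phi$ and $q_w$ vanish on a fixed fraction of $K_w$. This fraction is $K_w\setminus\Omega$ in the first case and all of $K_w$ in the second. So (3.3) gives $|\tilde p(w)|\lesssim h^{-1/2}\|G\|_{K(w,h)}$. The coefficients of $E$ vanish along the path, and (3.4) gives
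$$|\tilde p(v)|\lesssim h^{-1/2}\|G\|_{K(v,Ch)}.\tag{3.5}$$

Let $p=\tilde p$ at the non-frozen vertices of the elements meeting $K$, and $p=0$ at all other vertices. Then $p\in S_\rho$, and (2.1), (3.4), (3.5) imply $\|E-\nabla p\|_K\lesssim\|G\|_{2K}$. Now apply (3.2). ∎

From here on, *tame* means $C_0$-tame with this constant.

We will use the following covering. Let $\Sigma=\partial B_t$, and let $d$ have Lipschitz constant $1/100$ and satisfy $h\le d\lesssim t$ on $\Sigma$. Choose a maximal family of points $x_j\in\Sigma$ such that the balls $K(x_j,d_j/4)$, where $d_j=d(x_j)$, are disjoint. Then the balls $K_j=K(x_j,d_j)$ cover $\Sigma$. If $24K_i$ meets $24K_j$, then $d_i\simeq d_j$, so each $24K_j$ meets $O(1)$ of the others. Comparing areas shows
$$\#\{K_j\}\lesssim\int_\Sigma d^{-2}.\tag{3.6}$$

**Lemma 3.3 (stable cut-off).** *In this situation, let $d\le\delta$ on $\Sigma$, where $50\delta<t\lesssim1$, and let all balls $6K_j$ be tame. Put $\Delta=B_{t+50\delta}\setminus B_{t-50\delta}$. There are a subspace $Y\subset\mathbf X_\rho$ of codimension $\lesssim\int_\Sigma d^{-2}$ and a linear map $\mathcal C:Y\to\mathbf X_\rho$ with*
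$$\mathcal CE=E\text{ on }B_{t-50\delta},\qquad\operatorname{supp}\mathcal CE\subset B_t,\qquad\|\mathcal CE\|_{c,\Delta}\lesssim\|E\|_{c,\Delta}.$$

*Proof.* Let $p_j$ be the potential of $E$ for $6K_j$. We define $Y$ by the conditions needed for these potentials, together with
$$\int_{6K_j}p_j=0,\qquad\int_{6K_i\cap6K_j}(p_i-p_j)=0.$$
These are $O(1)$ conditions per ball. Write $F_j=\|\nabla\times E\|_{24K_j}$. Tameness and the Poincaré inequality on convex sets [16] give
$$\begin{aligned}d_j^{-1}\|p_j\|_{6K_j}+\|\nabla p_j\|_{6K_j}&\lesssim\|E\|_{c,24K_j},\\ d_j^{-1}\|p_i-p_j\|_{6K_i\cap6K_j}+\|\nabla(p_i-p_j)\|_{6K_i\cap6K_j}&\lesssim d_j(F_i+F_j).\end{aligned}$$

Take functions $0\le\psi_j\le1$, supported in $5K_j$ and with Lipschitz constants $O(1/d_j)$, whose sum is $1$ on $\bigcup_j4K_j$. Set $p=\sum_j\psi_j*p_j$. The first estimate and (3.1) give $\|\nabla p\|\lesssim\|E\|_{c,\Delta}$. On elements in $4K_j$ we have $p-p_j=\sum_i\psi_i*(p_i-p_j)$, so the second estimate gives
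$$d_j^{-2}\sum_{T\subset4K_j}\|E-\nabla p\|_T^2\lesssim\sum_{i:\,6K_i\cap6K_j\ne\emptyset}F_i^2.\tag{3.7}$$

Let $0\le\chi_j\le1$ be $0$ on $2K_j$ and $1$ outside $3K_j$, with Lipschitz constant $1/d_j$. Put $\chi=\min_j\chi_j$ and $W=\chi*(E-\nabla p)$. Then $W=E$ outside $\bigcup_j6K_j$. By (3.1) and (3.7), $\|W\|_{c,\Delta}\lesssim\|E\|_{c,\Delta}$. Finally, $W$ vanishes on every element meeting $\Sigma$. Its restriction to $B_t$, extended by zero, therefore belongs to $\mathbf X_\rho$, and we take it as $\mathcal CE$. ∎

In the lossless case, we need the usual change of sign on gradients.

**Lemma 3.4.** *Let $\kappa>0$. There is $c_*>0$ such that, if $\|W-\nabla p\|\le c_*\|\nabla\times W\|$, then $V=W-2\nabla p$ satisfies $\|V\|_c\lesssim\|W\|_c$ and $|a(W,V)|\gtrsim\|W\|_c^2$.*

*Proof.* With $z=W-\nabla p$ we have $V=2z-W$ and $\nabla\times V=\nabla\times W$. Hence
$$a(W,V)=\langle\mu^{-1}\nabla\times W,\nabla\times W\rangle+\kappa\langle\varepsilon W,W\rangle-2\kappa\langle\varepsilon W,z\rangle .$$
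For small $c_*$, the first two terms absorb the last one. ∎

## 4 Low-dimensional approximation of discrete harmonic fields

Define
$$\mathcal H_\rho(B)=\{E\in\mathbf X_\rho:\ a(E,V)=0\text{ for all }V\in\mathbf X_\rho\text{ with }\operatorname{supp}V\subset B\}.$$

We first record the effect of a crude truncation. Let $U_t$ be the union of the elements at distance at most $h$ from $\partial B_t$. For $E\in\mathcal H_\rho(B_t)$, let $E^t$ retain exactly those coefficients $E(e)$ for which $\operatorname{supp}\Psi_e\subset B_t$. Then $E^t=E$ on $B_t\setminus U_t$. For $e\in\rho$ with $\operatorname{supp}\Psi_e\subset B_t$, the value $a(E^t,\Psi_e)=a(E^t-E,\Psi_e)$ is an integral over $U_t$. For the other $e\in\rho$, $a(E^t,\Psi_e)$ is itself an integral over $U_t$. By (2.1),
$$\|E^t\|_{c,U_t}+\max_{e\in\rho}|a(E^t,\Psi_e)|\lesssim h^{-3/2}\|E\|_{U_t}.\tag{4.1}$$

### 4.1 Single-step and multi-step estimates

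Let $0<t_0<t_1\lesssim1$ with $t_1-t_0\gtrsim t_1$, and let $D\ge1$. We use two hypotheses.

**(H1)** There is a function $d\ge h$ with Lipschitz constant $1/100$ such that, for all $t\in[t_0,t_1]$, we have $\int_{\partial B_t}d^{-2}\lesssim D$, and every ball contained in some $K(x,6d(x))$ with $x\in\partial B_t$ is tame.

**(H2)** There is a subspace $Y_0\subset\mathbf X_\rho$ of codimension $O(1)$ such that all $W\in Y_0$ supported in $B_{t_1}$ satisfy
$$\|W\|_c\lesssim\sup_{0\neq V\in\mathbf X_\rho}\frac{|a(W,V)|}{\|V\|_c}.$$

**Lemma 4.1 (single step).** *Assume (H1) and (H2). There is a constant $q\in(0,1)$ such that, whenever $\delta\ge h$ and $t\pm50\delta\in[t_0,t_1]$,*
$$\|E\|_{c,B_{t-50\delta}}\le q\|E\|_{c,B_{t+50\delta}}$$
*on a subspace of $\mathcal H_\rho(B_{t_1})$ of codimension $\lesssim D+(t_1/\delta)^2$.*

*Proof.* Apply Lemma 3.3 with $\min\{d,\delta\}$ in place of $d$. Let $Y^\perp$ be the $\mathbf H(\operatorname{curl})$-orthogonal complement of $Y$ in $\mathbf X_\rho$. We impose
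$$E\in Y,\qquad\mathcal CE\in Y_0,\qquad a(\mathcal CE,V)=0\quad\text{for all }V\in Y^\perp .$$
The number of conditions is as claimed.

Let $a_\Delta$ denote the form integrated over $\Delta$ only. For $V\in Y$ we have $a(E,\mathcal CV)=0$. Subtracting this from $a(\mathcal CE,V)$, the contributions of $B_{t-50\delta}$ cancel, and
$$|a(\mathcal CE,V)|=|a_\Delta(\mathcal CE,V)-a_\Delta(E,\mathcal CV)|\lesssim\|E\|_{c,\Delta}\|V\|_c .$$
By (H2), $\|E\|_{c,B_{t-50\delta}}\le\|\mathcal CE\|_c\le C\|E\|_{c,\Delta}$. This is the assertion with $q^2=C^2/(1+C^2)$. ∎

**Lemma 4.2 (multi-step).** *Assume (H1) and (H2). For each $m\in\mathbb N$,*
$$\|E\|_{c,B_{t_0}}\le q^{m/2}\|E\|_c$$
*on a subspace of $\mathcal H_\rho(B_{t_1})$ of codimension $\lesssim D+m^2$.*

*Proof.* Put $\delta=(t_1-t_0)/(100m)$. If $\delta<h$, we require $E=0$ on $U_{t_1}$ and $E^{t_1}\in Y_0$. These are $O(m^2)$ conditions, and (4.1) and (H2) give $E=0$ on $B_{t_1}$.

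Otherwise, let $M\lesssim D+m^2$, $M\ge1$, bound the codimensions in Lemma 4.1. Suppose that the Hermitian form $\|E\|_{c,B_{t_0}}^2-q^m\|E\|_c^2$ is positive definite on a subspace of $\mathcal H_\rho(B_{t_1})$ of dimension $k\ge2M$. On this subspace, let $G_i$ be the Gram matrix of $\|\cdot\|_{c,B_{t_0+100i\delta}}$ for $i=0,\dots,m$.

We have $0<G_{i-1}\le G_i$. By Lemma 4.1, $G_{i-1}\le q^2G_i$ on a subspace of dimension at least $k/2$. The min-max principle gives $\det G_{i-1}\le q^k\det G_i$, and so $\det G_0\le q^{km}\det G_m$. This contradicts $G_0>q^mG_m$. The form thus has fewer than $2M$ positive eigenvalues. ∎

### 4.2 The sets arising in Gaussian elimination

Now let $\rho$ consist of all indices preceding a nonempty cluster $\sigma$ of a geometric tree. Set $D=\ln N$ if the tree is faithful, and $D=N^{1/3}$ otherwise. Let $B_R$ be any box with $h\lesssim R\le\operatorname{diam}\Omega$, and put $\zeta=1/(1+\eta)$.

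**Lemma 4.3.** *For every sufficiently small fixed $c_1>0$, there are $R\le t_0<t_1\le(1+\zeta/2)R$ with $t_1-t_0\gtrsim R$ such that (H1) holds with a function $d\le\max\{h,c_1R\}$.*

*Proof.* **Step 1: only $O(1)$ planes matter.** Let $\mathcal F$ consist of $\sigma$ and the brothers of $\sigma$ and of its ancestors. These clusters partition $\mathcal I$, and each lies in $\rho$ or in its complement. Their cells have disjoint interiors.

Fix $x_*\in Q_\sigma$, and define $t_*$ by $x_*\in\partial B_{t_*}$. Either the first or the last quarter of $[R,(1+\zeta/2)R]$ has distance at least $\zeta R/8$ from $t_*$. Call it $I$, and let $\mathcal A$ be the $\zeta R/32$-neighborhood of $\bigcup_{t\in I}\partial B_t$. Then $\operatorname{dist}(x_*,\mathcal A)\gtrsim R$.

Each cell of $\mathcal F$ lies in a cell of comparable size that contains $x_*$. Hence the cells of $\mathcal F$ meeting $\mathcal A$ have sides $\gtrsim R$, and there are $O(1)$ of them. Let $\mathcal P$ be the set of planes containing a face of such a cell or of $\Omega$. It has $O(1)$ elements, with normals in a finite set determined by $\Omega$.

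For a faithful tree, let $\mathcal Z$ be the set of lines of intersection of non-parallel planes of $\mathcal P$. Otherwise let $\mathcal Z=\mathcal P$. Define
$$d(x)=\max\Big\{h,\ c_1\min\big\{R,\ \min_{F\in\mathcal Z}\operatorname{dist}(x,F)\big\}\Big\}.$$

**Step 2: tameness.** Let $x\in\partial B_t$ with $t\in I$, and let $K\subset K(x,6d(x))$ be a ball. If $d(x)=h$, then $K$ is tame by Lemma 3.2. Assume $d(x)>h$. Then $4K\subset K(x,24d(x))$, and $K(x,26d(x))\subset\mathcal A$ for small $c_1$.

If $\mathcal Z=\mathcal P$, then $K(x,26d(x))$ meets no plane of $\mathcal P$. All edges in $4K$ then belong to one member of $\mathcal F$, and Lemma 3.2 applies with $b=\pm\infty$.

Let the tree be faithful. Two non-parallel planes of $\mathcal P$ meeting $4K$ would intersect within distance $O(d(x))$ of $x$, which is impossible for small $c_1$. So all planes meeting $4K$ have a common normal $\nu$. For small $c_1$, moreover, $4K$ meets at most one face plane of each cell and at most one of $\Omega$. Within $4K$, each of these sets is therefore empty or coincides with a half-space with normal $\pm\nu$. This gives (a) of Lemma 3.2. It also shows that at most two cells of $\mathcal F$ meet $4K$, and that a plane with normal $\nu$ separates them. Faithfulness now gives (b).

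**Step 3: the integral.** Let $F\in\mathcal Z$, and let $\Pi_t$ be one of the six face planes of $B_t$. If $F$ is parallel to $\Pi_t$, then $\operatorname{dist}(F,\Pi_t)=|t-t'|/2$ for some $t'$. We choose $[t_0,t_1]\subset I$ of length $\gtrsim R$ and at distance $\gtrsim R$ from these $O(1)$ values $t'$.

If $F$ is not parallel to $\Pi_t$, their angle is bounded below. Then $\operatorname{dist}(x,F)\gtrsim\operatorname{dist}(x,F\cap\Pi_t)$ for $x\in\Pi_t$. Now
$$d^{-2}\lesssim R^{-2}+\sum_{F\in\mathcal Z}\big(h+\operatorname{dist}(\cdot,F)\big)^{-2}.$$
The integral of a term of the sum over a face is $O(1)$ in the parallel case. It is $O(\ln(2+R/h))$ if $F\cap\Pi_t$ is a point, and $O(R/h)$ if $F\cap\Pi_t$ is a line. ∎

**Proposition 4.4.** *Under the assumptions of Theorem 2.2 or 2.3, there are constants $q\in(0,1)$ and $C$ such that, for each $m\in\mathbb N$,*
$$\|E\|_{c,B_R}\lesssim(N\Theta)^Cq^{m/2}\|E\|_c$$
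*on a subspace of $\mathcal H_\rho(B_{(1+\zeta)R})$. Its codimension is $\lesssim D+m^2$ in the coercive case and $\lesssim m^2\ln N$ in the lossless case.*

*Proof.* In the coercive case, (H2) holds with $Y_0=\mathbf X_\rho$, and Lemmas 4.2 and 4.3 give the result.

Let $\kappa>0$. Take $t_0$ and $d$ from Lemma 4.3, and cover $\partial B_{t_0}$ by $O(\ln N)$ balls $K_j$ as in (3.6). The balls $K_j'=K(x_j,d_j+2h)$ cover $U_{t_0}$. If $d_j\le6h$, we require $E=0$ on $K'_j$.

If $d_j>6h$, we apply Lemma 4.2 to the boxes with center $x_j$ and sides $3d_j$ and $4d_j$. The smaller one contains $K_j'$. The larger one lies in $\frac72K_j$ and, for small $c_1$, in $B_{(1+\zeta)R}$. Hypothesis (H1) holds for these boxes with the constant function $d_j/6$ and with $1$ in place of $D$.

To verify (H2), let $W\in\mathbf X_\rho$ be supported in $\frac72K_j$. At the cost of $O(1)$ conditions, $W$ has a potential $p$ for the tame ball $6K_j$, with mean zero on the annulus $6K_j\setminus\frac72K_j$. On this annulus $W=0$, so
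$$d_j^{-1}\|p\|+\|\nabla p\|\lesssim d_j\|\nabla\times W\|$$
with the norms on the left taken over the annulus. Let $\chi$ be $1$ on $4K_j$, supported in $5K_j$, and have Lipschitz constant $O(1/d_j)$. By (3.1),
$$\|W-\nabla(\chi*p)\|\le Cd_j\|\nabla\times W\|,$$
where $C$ is independent of $c_1$. For small $c_1$, Lemma 3.4 gives (H2).

Thus $O(m^2\ln N)$ conditions ensure $\|E\|_{c,U_{t_0}}^2\lesssim(\ln N)\,q^m\|E\|_c^2$. Since $\|\mathbf A_{\rho\rho}^{-1}\|_2\le\Theta$, estimate (4.1) gives $\|E^{t_0}\|_c\lesssim(N\Theta)^C\|E\|_{U_{t_0}}$. As $E=E^{t_0}$ on $B_R\setminus U_{t_0}$, the proof is complete. ∎

## 5 Proof of main results

### 5.1 The upper bounds

*Proof of Theorems 2.2 and 2.3.* The $j$-th column of $\mathbf L^{-T}$ is $\mathbf L_{jj}$ times the last column of $\mathbf A_j^{-1}$, padded by zeros. The number $\mathbf L_{jj}^2$ is the Schur complement of $\mathbf A_{j-1}$ in $\mathbf A_j$. Together with $\mathbf L=\mathbf A\mathbf L^{-T}$ and $\|\mathbf A\|_2\lesssim h^{-1}$, this shows
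$$\|\mathbf L\|_2+\|\mathbf L^{-1}\|_2\lesssim(N\Theta)^C.\tag{5.1}$$

Let $\tau\times\sigma$ be a nonempty admissible block below the diagonal. Let $\rho$ be the set of indices preceding $\sigma$, and let $\mathbf S=\mathbf S^T$ be the Schur complement of $\mathbf A_{\rho\rho}$ in $\mathbf A$. Since $\sigma$ comes first among the remaining indices,
$$\mathbf L_{\tau\sigma}=\mathbf S_{\tau\sigma}(\mathbf L_{\sigma\sigma})^{-T},\qquad\|(\mathbf L_{\sigma\sigma})^{-1}\|_2\le\|\mathbf L^{-1}\|_2 .\tag{5.2}$$

Write $\{\tau,\sigma\}=\{\tau',\sigma'\}$, where $\tau'$ has the smaller bounding box $B_R$. After shrinking it, we have $h\lesssim R\le\operatorname{diam}\Omega$. By admissibility, $B_{(1+\zeta)R}$ is disjoint from the other bounding box. For $g\in\mathbb C^{\sigma'}$, the field $E=-\mathbf A_{\rho\rho}^{-1}\mathbf A_{\rho\sigma'}g$ therefore lies in $\mathcal H_\rho(B_{(1+\zeta)R})$, and
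$$\|\mathbf S_{\tau'\sigma'}g\|_2=\|\mathbf A_{\tau'\rho}E\|_2\lesssim h^{-1/2}\|E\|_{c,B_R},\qquad\|E\|_c\lesssim\Theta h^{-3/2}\|g\|_2 .$$

Let $r$ be the codimension bound of Proposition 4.4. By the min-max principle, the $(r+1)$-st singular value of $\mathbf S_{\tau\sigma}$ is $\lesssim(N\Theta)^Cq^{m/2}$. By (5.1) and (5.2), the same holds for $\mathbf L_{\tau\sigma}$ with a larger $C$.

We obtain $\mathbf L_{\mathcal H}$ by truncating the singular value decompositions of these blocks and keeping all other entries of $\mathbf L$. There are at most $N^2$ nonempty blocks, and $\|\cdot\|_*\lesssim h^{-1}\|\cdot\|_2$. In view of (5.1), the left-hand side of (2.2) is $\lesssim(N\Theta)^Cq^{m/2}$, again with a larger $C$. It remains to choose $m\simeq\ln(N\Theta/\mathrm{tol})$. ∎

### 5.2 The lower bound

The edges of the Kuhn mesh run from a grid point $v$ to $v+\nu/n$, where $\nu\in\{0,1\}^3\setminus\{0\}$. We use the starting point $\xi_e=v$ as reference point. The unit cube is halved cyclically in the directions $x_3,x_1,x_2$ until the cells have side $1/n$, and lower halves are numbered first. An edge follows its reference point, and ties go to the lower half. There is one exception: in the first cut, the edges
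$$e_{ij}=[v_{i-1,j},v_{ij}],\qquad v_{ij}=\Big(\frac in,\frac jn,\frac12\Big),\qquad1\le i\le n,\quad1\le j\le n-1,$$
go to the upper half.

Let $\rho$ be the first son of the root. Its complement $\rho^c$ consists of the $n-1$ *wires* formed by the $e_{ij}$, and of the edges in $\{x_3\ge\frac12+\frac1n\}$. The Schur complement of $\mathbf M_{\rho\rho}$ in $\mathbf M$ is
$$\mathbf S=(\mathbf L_{\mathcal H})_{\rho^c\rho^c}(\mathbf U_{\mathcal H})_{\rho^c\rho^c}.$$
For an integer $1\le\ell\le n/2$, put $s=\ell/n$ and
$$\gamma_0=\{e_{1j}:1\le j<n\},\qquad\gamma_1=\{e_{ij}:i=1+\ell,\,1+2\ell,\dots;\ 1\le j<n\}.$$

**Lemma 5.1.** *There is a constant $\ell_0$ such that $\operatorname{rank}\mathbf S_{\gamma_1\gamma_0}\lesssim r/s$ for $\ell\ge\ell_0$.*

*Proof.* Split $\rho^c$ into the set $\pi_0$ of edges whose reference point has $x_1\le s/2$, and the rest $\pi_1$. Then
$$\operatorname{rank}\mathbf S_{\gamma_1\gamma_0}\le\operatorname{rank}(\mathbf L_{\mathcal H})_{\gamma_1\pi_0}+\operatorname{rank}(\mathbf U_{\mathcal H})_{\pi_1\gamma_0}.$$
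Consider a block of the partition on level $\lambda$ that meets $\gamma_1\times\pi_0$ or $\pi_1\times\gamma_0$, and put $H=2^{-\lambda/3}$. Its father is not admissible, so the union of its two cells has diameter $O(H)$. This union contains two points at distance at least $s/2$, one with $x_1\le s/2$ and one with $x_1>s/2$. One of them has $x_3=1/2$.

Hence $H\gtrsim s$, and both cells lie within $O(H)$ of the line $\{x_1=s/2,\ x_3=1/2\}$. There are $O(1/H)$ such blocks on level $\lambda$, and $O(1/s)$ in total. For $\ell\ge\ell_0$, none of them is on the finest level, so all are admissible. ∎

**Lemma 5.2.** *There is an injective linear map $g\mapsto W$ from $\ker\mathbf S_{\gamma_1\gamma_0}$ to $\mathbf X_{\rho\cup\gamma_1}$ such that each $W$ has an associated discrete field $w$ with*
$$\|w\|_c\lesssim\sqrt s\,\|W\|_c,\qquad V^H\mathbf MW=-V^H\mathbf Mw\quad\text{for all }V\in\mathbf X_{\rho\cup\gamma_1}.\tag{5.3}$$

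*Proof.* Let $g=(g_j)$ lie in the kernel. Define the field $u$ by $u(e_{1j})=g_j$, by $u(e)=0$ for the other $e\in\rho^c$, and by $(\mathbf Mu)|_\rho=0$. Then $(\mathbf Mu)|_{\gamma_1}=\mathbf S_{\gamma_1\gamma_0}g=0$.

Let $p$ be piecewise linear with $p(v_{ij})=g_j$ for $1\le i\le\ell$, $1\le j<n$, and with all other nodal values zero. Put $w=\nabla p$ and $W=u-w$. The only coefficients of $W$ on $\rho^c$ that can be nonzero are $W(e_{\ell+1,j})=g_j$. So $W\in\mathbf X_{\rho\cup\gamma_1}$, the map is injective, and the identity in (5.3) holds. By (2.1),
$$\|w\|_c^2=\|\nabla p\|^2\lesssim h\ell\|g\|_2^2\simeq s\|g\|_2^2 .$$

The rectangle $[0,1]\times\{j/n\}\times[\frac12,\frac12+\frac1n]$ is a union of mesh faces and has area $1/n$. By Stokes' theorem, the flux of $\nabla\times u$ through it is $\pm g_j$. Since $\nabla\times u$ is piecewise constant, the Cauchy–Schwarz inequality gives $|g_j|\lesssim\|\nabla\times u\|_{\omega_j}$, where $\omega_j$ is the union of the elements with a face in the rectangle. The sets $\omega_j$ have bounded overlap. Thus $\|g\|_2\lesssim\|\nabla\times u\|=\|\nabla\times W\|$. ∎

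*Proof of Theorem 2.4.* **Step 1: part (i).** Taking $V=W$ in (5.3) gives
$$\alpha\|W\|_c^2\lesssim\beta\sqrt s\,\|W\|_c^2 .$$
Choose $\ell=\lfloor c(\alpha/\beta)^2n\rfloor$ with a small constant $c$. If $\ell<\ell_0$, the assertion follows from $r\ge1$. Otherwise $W=0$, so $\mathbf S_{\gamma_1\gamma_0}$ has rank $n-1$. Lemma 5.1 then gives $r\gtrsim\ell$.

If $\mathbf M$ is Hermitian positive definite, (5.3) and the Cauchy–Schwarz inequality give $W^H\mathbf MW\le w^H\mathbf Mw$. Hence $\alpha\|W\|_c^2\lesssim\beta s\|W\|_c^2$, and we may take $\ell=\lfloor c(\alpha/\beta)n\rfloor$.

In the coercive case, part (ii) follows from (i). It remains to treat $\kappa>0$. Let $s$ be a small power of $1/2$, to be fixed in Step 3. Since $r\geq1$, we may assume that $n$ is so large that $\ell=sn\ge\ell_0$ and $h^{1/2}\le s$.

**Step 2: a potential for the cut wires.** Each $W\in\mathbf X_{\rho\cup\gamma_1}$ has zero tangential trace on the boundary of $\Omega'=(0,1)^2\times(0,\frac12+\frac1n)$ and vanishes outside $\Omega'$. We use the comparison of the discrete and continuous Helmholtz decompositions on a convex polyhedron ([14, Lem. 7.6], [9, Thm. I.3.7]). It provides a piecewise linear $p_0\in H_0^1(\Omega')$ and a field $z$, both linear in $W$, with
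$$\|z\|_{H^1(\Omega')}+h^{-1/2}\|W-\nabla p_0-z\|_{\Omega'}\lesssim\|\nabla\times W\| .$$
The constant is independent of $n$, as one sees by stretching $\Omega'$ onto the unit cube. We partition $\Omega'$ into $O(s^{-3})$ cuboids of diameter at most $s$ and require $z$ to have mean zero on each. Then
$$\|W-\nabla p_0\|\lesssim s\|\nabla\times W\| .$$

Let $y_{ij}$ be the coefficient of $W$ on the vertical edge descending to $v_{ij}$. Thus $y_{0j}=y_{nj}=0$. By (2.1), and by Stokes' theorem on the square above $e_{ij}$,
$$h\sum_{i,j}|y_{ij}-p_0(v_{ij})|^2\lesssim\|W-\nabla p_0\|^2,\qquad\sum_{e_{ij}\notin\gamma_1}|y_{ij}-y_{i-1,j}|^2\lesssim h\|\nabla\times W\|^2 .$$

Removing $\gamma_1$ cuts each wire into pieces with at most $\ell+1$ vertices, of which at most one lies on $\partial\Omega$. On each piece, let $p_1$ be constant and equal to $y_{ij}$ at one of its vertices, choosing the boundary vertex if there is one. At all other vertices let $p_1=p_0$. Then $\nabla p_1\in\mathbf X_{\rho\cup\gamma_1}$. Summing differences along the pieces gives
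$$h\sum_{i,j}|y_{ij}-p_1(v_{ij})|^2\lesssim h^2\ell^2\|\nabla\times W\|^2 .$$
Since $\|\nabla(p_1-p_0)\|^2\lesssim h\sum_{i,j}|(p_1-p_0)(v_{ij})|^2$, we conclude that $\|W-\nabla p_1\|\lesssim s\|\nabla\times W\|$.

**Step 3: part (ii) for $\kappa>0$.** Let $W$ come from Lemma 5.2 and satisfy the $O(s^{-3})$ conditions of Step 2. For small $s$, Lemma 3.4 applies to $V=W-2\nabla p_1$. If $\mathrm{tol}_0\le1$, then $\|\mathbf M\|_*\lesssim1$, and (5.3) gives
$$\|W\|_c^2\lesssim|V^H\mathbf MW|+|V^H(\mathbf A-\mathbf M)W|\lesssim(\sqrt s+\mathrm{tol}_0)\|W\|_c^2 .$$
We fix $s$ and $\mathrm{tol}_0$ so small that this forces $W=0$. Then $\dim\ker\mathbf S_{\gamma_1\gamma_0}\lesssim s^{-3}$. By Lemma 5.1, $n-1\lesssim r/s+s^{-3}$, and hence $r\gtrsim n\simeq N^{1/3}$. ∎

**Remark 5.3.** For fixed $s$, Lemma 5.1 involves $O(1)$ blocks, and their clusters have $\gtrsim N$ indices. In the situation of Theorem 2.4 (ii), one of these blocks has rank $\gtrsim N^{1/3}$ once $n$ is large. Storing it as a product of two dense factors therefore takes $\gtrsim N^{4/3}$ entries. This is the order of the memory needed for an exact factorization by nested dissection.
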